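# An undecidable discrete variant of Farkas' Lemma, and big divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the discrete Farkas' Lemma, if an integer linear inequality follows from finitely many others, then a positive multiple of it is their non-negative integer combination. We show that the existence of such a multiple is undecidable for very tame infinite systems: the inequalities are the images of $s_i\ge0$ under a fixed reflection group, and the input consists of four linear equations. We then construct one smooth projective variety over $\mathbb Q$ on which it is undecidable whether a given line bundle is big, and whether some positive power of it has a non-zero section. Finally, for one fixed integer system, it is undecidable whether the multiplier can be dropped over a given finitely generated linearly ordered ring.

*Keywords:* Farkas' Lemma; Systems of linear inequalities; Reflection groups; Big divisors; Linearly ordered rings; Undecidability

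## 1. Introduction

Farkas' Lemma [10] supplies a certificate whenever one linear inequality follows from finitely many others. Adapting the algebraic proof in [2], Bartl and Dubey [3] obtained a discrete variant which holds, in particular, over every linearly ordered integral domain $R$. If $\boldsymbol{Ax}\le\boldsymbol 0$ implies $\boldsymbol c^T\boldsymbol x\le0$, then $\boldsymbol A^T\boldsymbol u=r\boldsymbol c$ for a non-negative $\boldsymbol u$ and a positive $r$. They left open when one can take $r=1$.

To see what lies behind this question, consider
$$\boldsymbol A^T=\begin{pmatrix}3&-1&0\\3&0&1\end{pmatrix},\qquad \boldsymbol c=\begin{pmatrix}1\\2\end{pmatrix}.\tag{1}$$
Here $r=3$ always works, while $r=1$ works iff $1\le3u\le2$ for some $u\in R$. So one needs to know the bounded elements of $R$. In the rings of Section 5 these come from the sections of the powers of a line bundle, and one is asking whether a positive multiple of a divisor class is effective. This again has the shape of the discrete Farkas' Lemma, but with infinitely many inequalities, one for each prime divisor.

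We prove that questions of this shape are undecidable in three settings.

* For a fixed Coxeter group with two irreducible factors, no algorithm decides whether a rational subspace meets the closed imaginary cone outside the origin (Theorem 1).
* On a fixed smooth projective variety over $\mathbb Q$, no algorithm decides whether a divisor class is big, or whether it has an effective positive multiple (Theorem 2).
* No algorithm decides, given a finitely generated linearly ordered domain, whether $r=1$ is possible in (1) (Corollary 1).

## 2. Notation

In this section, we introduce the infinite systems and the model of computation that we use.

Vectors are compared coordinatewise, and $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$. A *form* is a linear form with integer coefficients. We put $\gamma(s)=s_1+\dots+s_N$.

A *Cartan matrix* is a symmetric integer $N\times N$ matrix $G$ with $G_{ii}=2$ and $G_{ij}\le0$ for $i\ne j$. We call it *even* iff $N\ge3$ and all off-diagonal entries are negative even numbers. The reflections
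$$\rho_is=s-(Gs)_ie_i$$
generate a group $W$, which preserves $s^TGs'$. Let $\mathcal A$ be the set of the forms $s\mapsto(ws)_i$ with $w\in W$, and let $\mathcal M$ be the set of their finite non-negative integer combinations. Put
$$\mathcal Z=\{s\in\mathbb R^N:\alpha(s)\ge0\text{ for all }\alpha\in\mathcal A\},\qquad C_i=\{s\ge0:(Gs)_i\ge0\}.$$
The set $\mathcal A$ generates the *Tits cone*, and $\mathcal Z$ is the *closed imaginary cone* [9]. We need three simple facts.

**(F1)** *If $G$ is even, $s\in C_j$ and $i\ne j$, then $\rho_is\in C_i$.* Indeed, $s_j$ is at least the sum of the other coordinates, so $(Gs)_i\le2s_i-2s_j\le0$.

**(F2)** *If $s\in\mathcal Z$, then $s^TGs\le0$.* Suppose $q=s^TGs>0$. Every $s'\in Ws$ has an index $i$ with $s'_i(Gs')_i\ge q/N$. If $\gamma(s')\le\gamma(s)$, then $\rho_i$ lowers $\gamma(s')$ by at least $q/(N\gamma(s))$. Repeating this makes $\gamma$ negative, a contradiction.

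**(F3)** *If a form $\beta$ is positive on $\mathcal Z\setminus\{0\}$, then $r\beta\in\mathcal M$ for some integer $r>0$.* The compact set $\{s\ge0:\gamma(s)=1,\ \beta(s)\le0\}$ is covered by finitely many sets $\{\alpha<0\}$ with $\alpha\in\mathcal A$. Hence $\beta\ge0$ follows from a finite subsystem, and the discrete Farkas' Lemma over $\mathbb Z$ applies.

Let $\mathcal H\subset\mathbb N$ be the halting set. A *tag system* consists of a finite alphabet $\Sigma$ and words $P(\sigma)$ for $\sigma\in\Sigma$. One step replaces $\sigma\sigma'w$ by $wP(\sigma)$. The construction of Cocke and Minsky [6], applied to a universal Turing machine, gives a tag system, a halting letter $\#$, and a computable sequence of words $u_k$ with the following property. The computation from $u_k$ reaches a word beginning with $\#$ iff $k\in\mathcal H$, and all its words up to that point (or forever) have length at least 2.

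We put $P(\#)=\#\#\#$, so that every computation continues forever. Keeping the deleted letters, we obtain an infinite word
$$z_0z_1z_2\cdots=u_kP(z_0)P(z_2)P(z_4)\cdots\tag{2}$$
in which $z_{2j}$ lies within $u_kP(z_0)\cdots P(z_{2j-2})$. Moreover, $k\in\mathcal H$ iff $z_{2j}=\#$ for some $j$.

## 3. An undecidable discrete variant of Farkas' Lemma

In this section, we encode the word (2) in a ray of a closed imaginary cone.

**Theorem 1.** *There exist a Cartan matrix $G$, which is a direct sum of two even ones, and a computable sequence of quadruples of forms $\lambda_{k1},\dots,\lambda_{k4}$, such that the following statements are equivalent for every $k$:*

(A) *For each $s\in\mathcal Z$, if $\lambda_{k1}(s)=\dots=\lambda_{k4}(s)=0$, then $\gamma(s)\le0$.*

(B) *There exist integers $r>0$ and $n_1,\dots,n_4$ such that $n_1\lambda_{k1}+\dots+n_4\lambda_{k4}-r\gamma\in\mathcal M$.*

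(C) *$k\in\mathcal H$.*

**Remark 1.** Statement (A) says that the subspace given by the four equations meets $\mathcal Z$ only at the origin.

**Remark 2.** It is easy to test whether a given integer vector lies in $\mathcal Z$. Apply reflections that lower $\gamma$ until a coordinate is negative or $Gs\le0$. If no coordinate is negative, then $\rho_is\in C_i$ for all $i$, and (F1), applied to each summand, gives $s\in\mathcal Z$.

All our results rest on the next lemma.

**Lemma 1.** *There exist an even Cartan matrix, a linear map $\Xi\colon\mathbb R^N\to\mathbb R^{2\times2}$ with integer coefficients, and a computable sequence $T_k\in\mathrm{SL}_2(\mathbb Z)$ such that:*

(a) *If $k\in\mathcal H$, then $s=0$ is the only $s\in\mathcal Z$ for which $T_k^{-1}\Xi(s)$ is symmetric and positive semidefinite.*

(b) *If $k\notin\mathcal H$, then $T_k^{-1}\Xi(s)=(y,1)^T(y,1)$ for some $s\in\mathcal Z$ and some irrational $y$.*

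**Proof.** *Step 1: a free group.* Let $\Delta=\Sigma\cup\{\delta,\varphi,\psi\}$, with three new letters, and consider the free group on $\Delta\cup\{\theta\}$. Represent each generator $\ell$ by
$$\begin{pmatrix}a&-(ab+1)/2\\2&-b\end{pmatrix},\qquad a\equiv1,\quad b\equiv3\pmod4,$$
where $a,b$ depend on $\ell$. This matrix lies in $\mathrm{SL}_2(\mathbb Z)$ and is the identity modulo 2. On the real projective line it acts by $z\mapsto a/2-1/(4z-2b)$. It maps the closure of the complement of $D(\ell^{-1})$ onto $D(\ell)$, where
$$D(\ell)=\bigl[\tfrac{a-1}2,\tfrac{a+1}2\bigr],\qquad D(\ell^{-1})=\bigl[\tfrac{b-1}2,\tfrac{b+1}2\bigr].$$
Choose the numbers so that all these intervals are disjoint, with $D(\theta^{-1})$ leftmost and $D(\theta)$ next.

For a reduced word $w\ell$, where $\ell$ is a generator or its inverse, put $D(w\ell)=wD(\ell)$. The usual ping-pong facts hold. The pole of $w\ell$ lies in $D(\ell^{-1})$. The interval of a proper extension of a word lies in the interior of the interval of that word. *Incomparable* words, neither being a prefix of the other, have disjoint intervals.

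Each $\ell$ contracts the intervals of the letters other than $\ell^{-1}$ by a fixed factor. So an infinite reduced word determines a single point, compatibly with left multiplication. We write $w_t\to x$ if the reduced forms of the $w_t$ converge letter by letter to an infinite word with point $x$. Such an $x$ is irrational, since otherwise removing the first letter would lower the denominator again and again.

*Step 2: the Cartan matrix.* Put $c=\theta^2$, and $[\sigma]=\sigma\theta^{-2}\sigma^{-1}$ for $\sigma\in\Delta$. For $\sigma\in\Sigma$, let $m(\sigma)=1$ if $P(\sigma)$ has odd length, and $m(\sigma)=3$ otherwise. Put
$$\kappa(\sigma)=[\sigma][\delta]^{m(\sigma)}c^2,$$
and extend $\kappa$ to words multiplicatively.

A *tile* is a pair $(v,\sigma)\in\{0,1,2,3\}\times\Delta$ or the symbol $*$. The tiles $(0,\sigma)$ with $\sigma\in\Sigma\cup\{\delta\}$ are *live*. Define
$$a^\pm_{(v,\sigma)}=\theta^{2v}\sigma\theta^{\pm1},\qquad a_*^-=\theta^{-1},\qquad a_*^+=\theta^7.$$
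These words are pairwise incomparable, and their intervals come in consecutive pairs $D(a_j^-)<D(a_j^+)$. Indeed, $\theta^{2v}\sigma$ is increasing on the convex hull of $D(\theta^{-1})\cup D(\theta)$ and maps it into $D(\theta^{2v}\sigma)$, which meets none of the other intervals. The two intervals of $*$ are the two leftmost, because $\theta^{2v}$ is increasing to the right of $D(\theta^{-1})$. Number the tiles $1,\dots,n$ from left to right.

The words $[\varphi]^i[\psi]$, for $1\le i\le n$, are pairwise incomparable. Name them $p_1,\dots,p_n$ so that $D(p_1)>\dots>D(p_n)$. Put
$$q_j=\begin{cases}p_j\,\kappa(P(\sigma))\,[\varphi]&\text{if }j=(0,\sigma),\ \sigma\in\Sigma,\\ p_j&\text{if }j=(0,\delta),\\ p_j\varphi&\text{if }j\text{ is not live.}\end{cases}$$
The reduced form of $q_j$ begins with $p_j$ and does not end with $\theta^{\pm1}$. Define
$$\begin{aligned}M_{2j-1}&=a_j^-q_j^{-1},&I_{2j-1}&=D(a_j^-),&J_{2j-1}&=D(q_j\theta),\\ M_{2j}&=a_j^+q_j^{-1},&I_{2j}&=D(a_j^+),&J_{2j}&=D(q_j\theta^{-1}).\end{aligned}$$
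Then $M_i$ maps the closure of the complement of $J_i$ onto $I_i$, and
$$I_1<\dots<I_{2n},\qquad J_1>\dots>J_{2n},\qquad J_i\subset D(\varphi).\tag{3}$$

Let $\Pi(x,y)=(x,1)^T(1,-y)$. After a change of sign, which does not affect the action on the line, the matrix $M_i$ is
$$M_i=\frac1{\varepsilon_i}\begin{pmatrix}\xi_i&-\xi_i\eta_i-\varepsilon_i^2\\1&-\eta_i\end{pmatrix},\qquad\varepsilon_i>0,$$
with $(\xi_i,\eta_i)$ interior to the *box* $I_i\times J_i$. The symmetric bilinear form $\langle M,M'\rangle=\operatorname{tr}(M\operatorname{adj}M')$ satisfies $\langle M,M\rangle=2\det M$ and
$$\begin{aligned}\langle\Pi(x,y),\Pi(x',y')\rangle&=(x-x')(y-y'),\\ \varepsilon_i\langle\Pi(x,y),M_i\rangle&=(x-\xi_i)(y-\eta_i)+\varepsilon_i^2,\\ \varepsilon_i\varepsilon_j\langle M_i,M_j\rangle&=(\xi_i-\xi_j)(\eta_i-\eta_j)+\varepsilon_i^2+\varepsilon_j^2.\end{aligned}\tag{4}$$

By the *corners* of box $i$ we mean its north-west and south-east corners. They satisfy $x=M_iy$, that is, $(x-\xi_i)(y-\eta_i)=-\varepsilon_i^2$. The *outer quadrants* of the box are the closed quadrants north-west of the first corner and south-east of the second. They contain all the other boxes, and
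$$\langle\Pi(x,y),M_i\rangle\le0\text{ on the outer quadrants, with equality only at the corners.}\tag{5}$$

For $i<j$, write the facing corners of boxes $i$ and $j$ as $(\xi_i+t,\ \eta_i-\varepsilon_i^2/t)$ and $(\xi_j-t',\ \eta_j+\varepsilon_j^2/t')$. By (3),
$$(\xi_j-\xi_i)(\eta_i-\eta_j)>(t+t')(\varepsilon_i^2/t+\varepsilon_j^2/t')>\varepsilon_i^2+\varepsilon_j^2.$$
So $\langle M_i,M_j\rangle$ is negative. It is even, since the matrices are the identity modulo 2. Thus $\hat G=(\langle M_i,M_j\rangle)$ is an even Cartan matrix. With $M(s)=\sum s_iM_i$, we have
$$s^T\hat Gs'=\langle M(s),M(s')\rangle,\qquad M(\rho_is)=-M_i\operatorname{adj}(M(s))\,M_i.\tag{6}$$

*Step 3: itineraries.* Call $s$ *null* iff $s\ge0$, $s\ne0$ and $s^T\hat Gs=0$. Then $M(s)$ is singular and has a positive lower left entry. So it is a positive multiple of some $\Pi(x,y)$, and we call $(x,y)$ the *point* of $s$.

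Since $\sum s_i(\hat Gs)_i=0$, some $i$ has $s_i>0$ and $(\hat Gs)_i\ge0$. For either corner $(x',y')$ of box $i$, (5) gives $\langle\Pi(x',y'),M_j\rangle\le0$ for all $j$. Hence $(x-x')(y-y')\le0$. So $(x,y)$ lies in box $i$ or in one of its outer quadrants, and by (5) it lies in the box.

It follows that $(\hat Gs)_j<0$ for all $j\ne i$. As $s$ is not a multiple of $e_i$, we get $(\hat Gs)_i>0$. We call $i$ the *index* of $s$.

A sequence $i_1,i_2,\dots$ is the *itinerary* of $s$ iff $\rho_{i_t}\cdots\rho_{i_1}s$ is null with index $i_{t+1}$ for every $t\ge0$. Its neighbouring terms differ, because $\rho_i$ reverses the sign of $(\hat Gs)_i$. For $S\subseteq\{1,\dots,2n\}$, let $\mathcal Z_S$ be the cone of the principal submatrix of $\hat G$ on $S$, its vectors being extended by zeros. We claim:

1. Every non-zero $s\in\mathcal Z_S$ with $s^T\hat Gs\ge0$ has an itinerary, with terms in $S$.
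2. Every sequence in $S$ with distinct neighbouring terms is the itinerary of some $s\in\mathcal Z_S$.
3. The points of two vectors with different itineraries satisfy $(x-x')(y-y')<0$.
4. If $s$ has itinerary $i_1,i_2,\dots$ and point $(x,y)$, then
$$M_{i_1}M_{i_2}^{-1}\cdots M_{i_{2t-1}}M_{i_{2t}}^{-1}\to x,\qquad M_{i_1}^{-1}M_{i_2}\cdots M_{i_{2t-1}}^{-1}M_{i_{2t}}\to y.$$

Claim 1 follows from (F2), since the index of a null vector lies in its support.

For Claim 2, let $b_t=\rho_{i_1}\cdots\rho_{i_t}e_{i_{t+1}}$. By (F1), we have $\rho_{i_l}\cdots\rho_{i_1}b_t\in C_{i_{l+1}}$ for $l\le t$. Also $wb_t\ge0$ for every word $w$ in the reflections of length less than $t$. Let $s$ be an accumulation point of $b_t/\gamma(b_t)$. Then $s\in\mathcal Z_S$, and $s^T\hat Gs\ge0$ because $b_t^T\hat Gb_t=2$. So $s$ is null by (F2), and it has the required itinerary.

For Claim 3, apply the common initial part of the itineraries to both vectors. The new points lie in different boxes, so $s^T\hat Gs'<0$ by (3) and (4). This number is invariant under the reflections.

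For Claim 4, let $(x',y')$ be the point of $\rho_{i_1}s$. By (6), we have $x=M_{i_1}y'$ and $y=M_{i_1}^{-1}x'$. In the word $a_j^\pm q_j^{-1}$, *mark* the last letter of $a_j^\pm$. The words defining the $I_i$ are pairwise incomparable, and so are those defining the $J_i$. Hence no marked letter cancels in the displayed products. Now $x\in M_{i_1}\cdots M_{i_{2t}}^{-1}I_{i_{2t+1}}$, which is the interval of the reduced prefix ending at the $(2t+1)$-st marked letter. The argument for $y$ is the same.

*Step 4: the computation.* In the free group, put $g_j=M_{2j-1}M_{2j}^{-1}$ and $h_j=M_{2j-1}^{-1}M_{2j}$. Then
$$g_{(v,\sigma)}=c^v[\sigma]c^{-v},\qquad g_*=c^{-4}.$$
For a live tile, $h_j=q_jcq_j^{-1}$. For any other tile, $h_j=p_j[\varphi]^{-1}p_j^{-1}$, except that $[\varphi]^{-4}$ replaces $[\varphi]^{-1}$ when $j=*$. Extend $g$ and $h$ to words in the tiles and their inverses.

We read unreduced words in the symbols $c^{\pm1}$ and $[\sigma]^{\pm1}$ from left to right. The *state* $v\in\{0,1,2,3\}$ is the exponent sum of $c$ so far, modulo 4. Reading $[\sigma]^{\pm1}$ yields the tile $(v,\sigma)^{\pm1}$. Reading $c$ in state 3 yields $*^{-1}$, and reading $c^{-1}$ in state 0 yields $*$. Nothing else yields a tile. By induction, a word that yields $\tau$ and ends in state $v$ equals $g(\tau)c^v$.

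Put $T_k=\kappa(u_k)$, and form the infinite unreduced word
$$\Omega=T_k\,h(\tau_1)\,h(\tau_2)\cdots,$$
where $\tau_1,\tau_2,\dots$ are the signed tiles yielded by $\Omega$ itself. This recursion never stalls, since $T_k$ and each $h_j^{\pm1}$ yield at least one tile.

Call $(0,\sigma)(0,\delta)^{m(\sigma)}$ the *block* of $\sigma$. We claim that the live terms among the $\tau_t$ are exactly the blocks of $z_0,z_2,z_4,\dots$ from (2), in this order and with exponents $+1$.

The symbols $[\varphi]^{\pm1}$ and $[\psi]^{\pm1}$ yield no live tile and do not change the state, so we may disregard them. Then tiles that are not live contribute nothing to $\Omega$, and the block of $\sigma$ contributes
$$\kappa(P(\sigma))\ c\ \kappa(P(\sigma))^{-1}\ c^{m(\sigma)}.$$
If this word is entered in an even state, the brackets of its third factor are read in odd states and yield no live tile. The total change of state is $1+m(\sigma)\equiv2|P(\sigma)|\pmod4$. So the word yields the same live tiles, and the same final state, as $\kappa(P(\sigma))$ alone.

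In $\kappa(z_0z_1\cdots)$, the factor $\kappa(z_i)$ is entered in state $2i\bmod4$. It yields the block of $z_i$ if $i$ is even, and no live tile otherwise. The claim now follows from (2) by induction on the number of blocks.

In particular, live tiles never cancel. So the words $\tau_1\cdots\tau_t$ converge to an infinite reduced word in the tiles, with the same live terms. In this word, replace $j$ by $2j-1,2j$, and replace $j^{-1}$ by $2j,2j-1$. We obtain a sequence $\iota_k$ with distinct neighbouring terms.

Let $(x,y)$ be the point of any vector with itinerary $\iota_k$. By Claim 4 and the survival of marked letters, $g(\tau_1\cdots\tau_t)\to x$ and $h(\tau_1\cdots\tau_t)\to y$. Moreover, $T_kh(\tau_1\cdots\tau_t)=g(\tau_1\cdots\tau_{t'})c^v$ with $t'\ge t$ and $0\le v\le3$. Therefore
$$x=T_ky.\tag{7}$$

*Step 5: conclusion.* Let $S$ consist of all indices except the two belonging to the tile $(0,\#)$. Then $\iota_k$ lies in $S$ iff $k\notin\mathcal H$. As our Cartan matrix we take the submatrix of $\hat G$ on $S$, and we put
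$$\Xi(s)=M(s)\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
For a null vector, $\Xi(s)$ is a positive multiple of $(x,1)^T(y,1)$.

The pole of $T_k$ lies in $D(\theta^{-1})$, so $T_k$ is increasing on $D(\varphi)$. Choose the sign of the matrix $T_k$ so that the second entry of $T_k(y,1)^T$ is positive for $y\in D(\varphi)$.

If $k\notin\mathcal H$, Claim 2 gives $s\in\mathcal Z_S$ with itinerary $\iota_k$. Its $y$ is irrational by Claim 4 and Step 1. By (7), a positive multiple of $s$ satisfies (b).

Let $k\in\mathcal H$, and suppose that $s'\ne0$ violates (a). Then $\det\Xi(s')\ge0$, so by Claim 1 the vector $s'$ has an itinerary in $S$, necessarily different from $\iota_k$. Its point satisfies $x'=T_ky'$, because $T_k^{-1}\Xi(s')$ is symmetric. Claim 2, applied to the full index set, gives a vector with itinerary $\iota_k$, whose point satisfies (7). Since $y,y'\in D(\varphi)$, we obtain $(x-x')(y-y')\ge0$. This contradicts Claim 3. ∎

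**Proof of Theorem 1.** Let $G'$ be the $3\times3$ Cartan matrix with off-diagonal entries $-2$. For $s'\in\mathbb R^3$, let $\Phi(s')$ be the symmetric matrix of the binary quadratic form whose values at $(1,0),(0,1),(1,1)$ are $s'_1,s'_2,s'_3$. Then $s'^TG's'=-8\det\Phi(s')$. So $\Phi(s')$ is positive semidefinite iff $s'\ge0$ and $s'^TG's'\le0$.

This condition holds on the cone of $G'$ by (F2). It is also preserved by the three reflections, since the new coordinates are the values of the quadratic form at $(1,2)$, $(2,1)$ and $(1,-1)$. Hence it describes the cone of $G'$ exactly.

Let $G$ be the direct sum of the matrix of Lemma 1 and $G'$. Let the $\lambda_{kj}$ be the four entries of $2T_k^{-1}\Xi(s)-2\Phi(s')$. Lemma 1 shows that (A) is equivalent to (C). Clearly (B) implies (A). If (A) holds, then, by compactness of $\{s\ge0:\gamma(s)=1\}$, the inequality $\gamma\le0$ follows from the four equations and finitely many inequalities $\alpha\ge0$. The discrete Farkas' Lemma then gives (B). ∎

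## 4. Big divisors

In this section, we realize $\mathcal M$ as a monoid of effective divisor classes. Varieties are geometrically irreducible. A line bundle is *big* iff some positive power of it is the tensor product of an ample bundle and a bundle with a non-zero section.

**Theorem 2.** *There exist a smooth projective variety $Y$ over $\mathbb Q$ with a rational point, and line bundles $L_k$ on $Y$ which are products of finitely many fixed bundles with exponents computable from $k$, such that:*

(a) *If $k\in\mathcal H$, then $L_k$ is big.*

(b) *If $k\notin\mathcal H$, then $H^0(Y,L_k^r)=0$ for every $r>0$.*

**Remark 3.** Each space $H^0(Y,L_k^r)$ can be computed. Hence the least multiplier $r$ that gives a section, when there is one, has no computable bound in terms of $k$.

**Lemma 2.** *For every even Cartan matrix there is a smooth projective variety $X$ over $\mathbb Q$, with trivial canonical bundle and a rational point, and a homomorphism $\beta\mapsto\mathcal O(\beta)$ from forms to line bundles, such that $\mathcal O(\gamma)$ is ample and*
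$$H^0(X,\mathcal O(\beta))\ne0\iff\beta\in\mathcal M.$$

**Remark 4.** Take the product of the two varieties belonging to the summands in Theorem 1. By Kodaira's lemma, $\mathcal O(\beta)$ is big iff $r\beta-\gamma\in\mathcal M$ for some $r>0$. So (B) says that the group generated by the four bundles $\mathcal O(\lambda_{kj})$ contains a big bundle. This is therefore undecidable on a fixed variety with trivial canonical bundle.

**Proof of Lemma 2.** Put $m_{ij}=-G_{ij}/2$ for $i\ne j$, and $n_i=2+\sum_{j\ne i}m_{ij}\ge4$. Let $Q_i\subset\mathbb P^{n_i-1}$ be a smooth quadric with a rational point, and let $x_i$ be its vector of coordinates. Define $X\subset\prod Q_i$ by $m_{ij}$ general bilinear equations in $(x_i,x_j)$ for each pair $i<j$. The coefficients of $\beta$ give the multidegree of $\mathcal O(\beta)$.

The variety defined by any subset of these equations projects onto each $Q_i$. Indeed, the other points can be chosen one at a time, each $x_j$ being subject to at most $\dim Q_j$ linear equations. Since $\dim Q_i\ge2$, Bertini's theorems [14, Section 3.3], applied to one equation after another, show that $X$ is smooth and irreducible. Its canonical bundle is trivial by adjunction.

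Let $U$ be the variety of tuples of non-zero vectors representing points of $X$. It is smooth, and $\mathcal O(U)=\bigoplus_\beta H^0(X,\mathcal O(\beta))$.

Fix $i$. Write $x=x_i$ and $n=n_i$, and let $Q$ denote the quadratic form of $Q_i$ and its polar form. The equations involving $x$ are linear forms $\ell_1,\dots,\ell_{n-2}$ in $x$, whose coefficients depend on the other vectors. For a covector $\zeta$, let $\nu(\zeta)$ be the vector of signed maximal minors of the matrix with rows $\ell_1,\dots,\ell_{n-2},\zeta$.

At a point of $U$ where the $\ell$'s are independent, their common kernel has a basis $x,y$ with $\nu(\zeta)=\zeta(y)x-\zeta(x)y$. Hence
$$Q(\nu(\zeta))=\zeta(x)\zeta(x'),\qquad\text{where }x'=Q(y)x-2Q(x,y)y.\tag{8}$$
Where the $\ell$'s are dependent, the first identity holds with $x'=0$. Dividing by $\zeta(x)$, as a polynomial in $\zeta$, shows that $x'$ is regular on $U$.

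The vector $x'$ satisfies the same equations as $x$, and the left side of (8) does not involve $x$. So replacing $x$ by $x'$ is an involution of the open set $\{x'\ne0\}$. The multidegree of $x'$ is the form $s\mapsto(\rho_is)_i$.

We have $x'=0$ iff the $\ell$'s are dependent or $Q$ vanishes on their kernel. Consider the variety $\mathcal X$ of all pairs consisting of a point of $\prod Q_j$ and a system of bilinear equations vanishing there. It is a vector bundle over $\prod Q_j$. On each fibre, $\ell_1,\dots,\ell_{n-2}$ range independently over the $(n-1)$-dimensional space of forms vanishing at $x$. Dependent tuples have codimension 2. So do the planes contained in $\{Q=0\}$ among the planes through $x$.

Thus $\{x'=0\}$ has codimension at least 2 in $\mathcal X$, and hence in $U$ for general equations. Rational points are dense in $\mathcal X$, so we can choose such equations over $\mathbb Q$, with a rational solution.

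Since $U$ is smooth, each of the involutions induces an automorphism of $\mathcal O(U)$. The $i$-th one sends multidegree $\beta$ to $\beta\circ\rho_i$. So the monoid $\mathcal E$ of forms $\beta$ with $H^0(X,\mathcal O(\beta))\ne0$ is $W$-invariant. It contains the coordinate forms, whence $\mathcal M\subseteq\mathcal E$.

For the converse, define $\omega\in\mathbb Z^N$ by the intersection numbers $\beta(\omega)=\mathcal O(\beta)\cdot\mathcal O(\gamma)^{\dim X-1}$. All coordinates of $\omega$ are positive, and every $\beta\in\mathcal E$ is non-negative on $W\omega$.

The vector $\omega^i=\omega+\rho_i\omega$ is therefore positive, and $(G\omega^i)_i=0$. Since $N\ge3$, its $i$-th coordinate exceeds each of the others, so $(G\omega^i)_j<0$ for $j\ne i$. Thus $\omega^*=\sum\omega^i$ has $(G\omega^*)_j<0$ for all $j$.

Given $\beta\in\mathcal E$, choose $\beta'=\beta\circ w$ minimizing the non-negative integer $\beta'(\omega^*)$. Since
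$$\beta'(\rho_j\omega^*)=\beta'(\omega^*)-(G\omega^*)_j\,\beta'(e_j),$$
we get $\beta'(e_j)\ge0$ for all $j$. Hence $\beta=\beta'\circ w^{-1}\in\mathcal M$. ∎

**Proof of Theorem 2.** Let $X$ belong to the matrix of Lemma 1. Let $E$ be an elliptic curve over $\mathbb Q$ with origin $o$ and a rational point $p$ of infinite order. We use coordinates $(\boldsymbol x,\boldsymbol y)=(x_1,x_2,y_1,y_2)$ on both $\mathbb R^4$ and $E^4$. Let $\mathcal P$ be the pull-back of $\mathcal O(p-o)$ by $y_2$.

By the theorem of the cube, there is a homomorphism $F\mapsto\mathcal L(F)$ from quadratic forms with integer symmetric matrix to line bundles on $E^4$, with $\mathcal L(\ell^2)=\ell^*\mathcal O(o)$ for every integer linear form $\ell$. The Hermitian form of $\mathcal L(F)\otimes\mathcal P^r$ is a positive multiple of $F$. So this bundle is ample if $F$ is positive definite, and it has a non-zero section only if $F$ is positive semidefinite [16].

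For an integer $2\times2$ matrix $B$, put
$$\beta_B(s)=-2\operatorname{tr}(B^T\Xi(s)),\qquad\mathcal N(B)=\mathcal O(\beta_B)\boxtimes\mathcal L(2\boldsymbol x^TB\boldsymbol y).$$
Let $\mathcal B$ consist of the four matrix units and their negatives. Let $F_k=\|\boldsymbol x-T_k\boldsymbol y\|^2$. Omitting pull-backs from the notation, define
$$Y=\mathbb P\Bigl(\bigoplus_{B\in\mathcal B}\mathcal N(B)\Bigr)\longrightarrow X\times E^4,\qquad L_k=\mathcal O_Y(1)\otimes\mathcal L(F_k)\otimes\mathcal P.$$
Then $H^0(Y,L_k^r)$ is a direct sum of spaces of sections of the bundles
$$\mathcal O(\beta_B)\boxtimes\bigl(\mathcal L(rF_k+2\boldsymbol x^TB\boldsymbol y)\otimes\mathcal P^r\bigr),\tag{9}$$
where $B$ runs over the sums of $r$ members of $\mathcal B$. Moreover, $L_k$ is big iff one of the bundles (9) is big for some $r$ [14, Lemma 2.3.2].

(a) Let $k\in\mathcal H$. Consider the closed pointed cone of pairs $(s,\Gamma)$ with $s\in\mathcal Z$ and $\Gamma$ a positive semidefinite $4\times4$ matrix. We claim that it meets the subspace
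$$\operatorname{tr}(F_k\Gamma)=0,\qquad\Gamma_{\boldsymbol{xy}}=\Xi(s)$$
only at the origin. Indeed, the first equation makes $\Gamma$ a sum of matrices $ww^T$ with $w=(T_k\boldsymbol v,\boldsymbol v)$. Hence $T_k^{-1}\Xi(s)=\Gamma_{\boldsymbol{yy}}$ is positive semidefinite. Lemma 1 gives $s=0$, and then $\Gamma=0$.

By separation, some linear function
$$r\operatorname{tr}(F_k\Gamma)+2\operatorname{tr}\bigl(B^T(\Gamma_{\boldsymbol{xy}}-\Xi(s))\bigr)$$
is positive on the cone outside the origin. This is an open homogeneous condition, so we may take $r$ and $B$ integral. It says that $\beta_B$ is positive on $\mathcal Z\setminus\{0\}$ and that $rF_k+2\boldsymbol x^TB\boldsymbol y$ is positive definite.

Increasing $r$ preserves these properties, so we may assume that $B$ is a sum of $r$ members of $\mathcal B$. By (F3), applied to $t\beta_B-\gamma$ for a large integer $t$, and by Lemma 2, the bundle $\mathcal O(\beta_B)$ is big. Hence (9) is big, and so is $L_k$.

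(b) Let $k\notin\mathcal H$, and suppose that (9) has a non-zero section. Then $\beta_B\in\mathcal M$, and $F=rF_k+2\boldsymbol x^TB\boldsymbol y$ is positive semidefinite. Take $s$ and $y$ from Lemma 1(b), and put $\boldsymbol v_0=(y,1)^T$. We have
$$0\le\beta_B(s)=-2(T_k\boldsymbol v_0)^TB\boldsymbol v_0=-F(T_k\boldsymbol v_0,\boldsymbol v_0)\le0.$$
So the rational semidefinite binary form $F(T_k\boldsymbol v,\boldsymbol v)$ vanishes in an irrational direction, and hence identically. Consequently
$$F(T_k\boldsymbol v+\boldsymbol z,\boldsymbol v)=r\|\boldsymbol z\|^2+2\boldsymbol z^TB\boldsymbol v\ge0$$
for all $\boldsymbol v$ and $\boldsymbol z$, which forces $B=0$.

Thus $\mathcal L(rF_k)\otimes\mathcal P^r$ has a non-zero section. But on every fibre of $\boldsymbol x-T_k\boldsymbol y\colon E^4\to E^2$, the bundle $\mathcal L(F_k)$ is trivial, while $\mathcal P^r$ is non-trivial and numerically trivial. So the section vanishes on every fibre, a contradiction. ∎

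## 5. Linearly ordered rings

In this section, we return to the system (1). For a subfield $K\subset\mathbb R$, we order $K[t_1,\dots,t_l]$ by the sign of the lexicographically leading coefficient.

**Corollary 1.** *There exist a finitely generated field $K\subset\mathbb R$, a number $l$, and unital subrings $R_k\subset K[t_1,\dots,t_l]$ with finite lists of generators computable from $k$, such that, for the data (1), the equation $\boldsymbol A^T\boldsymbol u=\boldsymbol c$ has a non-negative solution over $R_k$ iff $k\in\mathcal H$.*

**Proof.** Choose very ample bundles $H_1,\dots,H_n$ on $Y$ such that $L_k=\bigotimes H_i^{d_{ki}}$ with $d_k\in\mathbb Z^n$ computable. They embed $Y$ in a product of projective spaces. Let $U$ be the variety of tuples of non-zero vectors $x_1,\dots,x_n$ representing points of $Y$. Since $U$ is smooth and has a real point, its function field $K$ embeds in $\mathbb R$.

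Following Jouanolou [13], let $\tilde U$ be the affine variety obtained by adjoining vectors $w_i$ with $w_i^Tx_i=1$. It has an integer point, because $Y$ has a rational point. Eliminating one coordinate of each $w_i$ embeds $\mathbb Q[\tilde U]$ in a polynomial ring over $K$. Since $\tilde U\to U$ has local sections, $\mathbb Q[\tilde U]\cap K=\mathcal O(U)$.

Give $x_i$ and $w_i$ the multidegrees $e_i$ and $-e_i$. Let $R_k$ be generated by the monomials whose multidegree is a non-negative integer multiple of $d_k$. By Gordan's lemma, finitely many of them suffice, and these can be computed. An element of $R_k$ lying between two integers belongs to $K$, and hence to $\bigoplus_{r\ge0}H^0(Y,L_k^r)$.

If $k\notin\mathcal H$, such an element is a rational constant. Evaluating it at the integer point shows that it is an integer. So $1\le3u\le2$ has no solution.

If $k\in\mathcal H$, an integer multiple of a non-zero section of some $L_k^r$, with $r>0$, is an irrational real number $\vartheta\in R_k$. Then $\mathbb Z+\mathbb Z\vartheta$ is dense in $\mathbb R$, so $1\le3u\le2$ has a solution. ∎

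## 6. Discussion

Analogues of Farkas' Lemma without a multiplier are known over $\mathbb Z$ and certain densely ordered rings [18], and for rational data over dense subgroups of $\mathbb R$ [1]. Corollary 1 shows that no effective criterion can cover all finitely generated ordered domains uniformly, even for one fixed system.

Linear programs that are finite up to permutations of an infinite set are decidable [11]. For orbits of general matrix semigroups, threshold problems are undecidable already for a single given vector [4]. In Theorem 1, by contrast, single vectors can be tested (Remark 2). The difficulty appears only on passing to subspaces.

Several ingredients come from earlier work. Null vectors obtained as limits of roots were studied in [12,9]. The description of signature $(2,2)$ by $2\times2$ matrices and monotone graphs goes back to Mess [15], and reflection groups of general signature are treated in [8]. Equation (7) is a version of the infinite Post correspondence problem [17]. The additional point here is that one graph is decreasing and the other increasing, which lets convex constraints detect their intersection.

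Lemma 2 follows the method of Cantat and Oguiso [5], who identified the movable cones of Wehler varieties with Tits cones of Lorentzian signature. We use products of quadrics in order to reach every even Cartan matrix. Projective bundles over products of elliptic curves were used by Cutkosky [7] to produce irrational asymptotic behaviour of linear systems. To our knowledge, neither bigness nor the existence of an effective multiple was previously known to be undecidable.

The group in Theorem 1 is reducible, and the dimension of $Y$ is very large. We leave open the case of irreducible Coxeter groups and the least dimension in which bigness is undecidable.

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, L. Tunçel, Dyadic linear programming and extensions, arXiv:2309.04601.

[2] D. Bartl, A very short algebraic proof of the Farkas Lemma, Math. Methods Oper. Res. 75 (2012) 101–104.

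[3] D. Bartl, D. Dubey, A discrete variant of Farkas' Lemma, Oper. Res. Lett. 45 (2017) 160–163.

[4] V.D. Blondel, V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. 36 (2003) 231–245.

[5] S. Cantat, K. Oguiso, Birational automorphism groups and the movable cone theorem for Calabi–Yau manifolds of Wehler type via universal Coxeter groups, Amer. J. Math. 137 (2015) 1013–1044.

[6] J. Cocke, M. Minsky, Universality of tag systems with P = 2, J. ACM 11 (1964) 15–20.

[7] S.D. Cutkosky, Zariski decomposition of divisors on algebraic varieties, Duke Math. J. 53 (1986) 149–156.

[8] J. Danciger, F. Guéritaud, F. Kassel, Convex cocompactness in pseudo-Riemannian hyperbolic spaces, Geom. Dedicata 192 (2018) 87–126.

[9] M. Dyer, Imaginary cone and reflection subgroups of Coxeter groups, arXiv:1210.5206.

[10] J. Farkas, Theorie der einfachen Ungleichungen, J. Reine Angew. Math. 124 (1902) 1–27.

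[11] A. Ghosh, P. Hofman, S. Lasota, Orbit-finite linear programming, arXiv:2302.00802.

[12] C. Hohlweg, J.-P. Labbé, V. Ripoll, Asymptotical behaviour of roots of infinite Coxeter groups, Canad. J. Math. 66 (2014) 323–353.

[13] J.-P. Jouanolou, Une suite exacte de Mayer–Vietoris en K-théorie algébrique, in: Algebraic K-Theory I, Lecture Notes in Math. 341, Springer, 1973, pp. 293–316.

[14] R. Lazarsfeld, Positivity in Algebraic Geometry I, Springer, 2004.

[15] G. Mess, Lorentz spacetimes of constant curvature, Geom. Dedicata 126 (2007) 3–45.

[16] D. Mumford, Abelian Varieties, Oxford University Press, 1970.

[17] K. Ruohonen, Reversible machines and Post's correspondence problem for biprefix morphisms, Elektron. Informationsverarb. Kybernet. 21 (1985) 579–595.

[18] P. Scowcroft, Nonnegative solvability of linear equations in certain ordered rings, Trans. Amer. Math. Soc. 358 (2006) 3535–3570.
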